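# An Elementary Proof of the Memory Capacity of the Simple Cycle Reservoir

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simple cycle reservoir (SCR) is an echo state network whose $N$ units form a ring with one common weight $r$. Rodan and Tiňo proved that a linear SCR has memory capacity $N-(1-r^{2N})$ whenever the rotations of its input weight vector are linearly independent. Their derivation, like later ones, computes and inverts the covariance matrix of the reservoir state. We ask whether that matrix is needed, and how much the result depends on the ring. We show that the theorem follows from the definition of memory capacity by dropping non-negative terms from the denominator of one fraction. The proof uses no auxiliary lemma and no earlier result on memory. A second, independent short argument identifies $r^{2N}$ as a squared determinant and extends the formula to every stable linear reservoir with one input.**

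***Index Terms*—Echo state networks, Simple cycle reservoir, Short term memory, Linear reservoirs**

## I. Introduction

RESERVOIR models process a time series by passing it through a fixed dynamical system and training only a readout of the current state. What such a model can learn is limited by what that state retains about the past. For the Echo State Network (ESN), the usual measure of this retention is Jaeger's memory capacity (MC), which is at most the number $N$ of reservoir units when the input is i.i.d. [1]. Rodan and Tiňo [2] showed that a ring with a single weight comes arbitrarily close to this limit, by determining its capacity exactly.

Linear reservoirs have since been studied through controllability [3], [4], temporal kernels [5] and invariance under changes of the input weights [6]. Yet the derivations of the exact SCR capacity known to us all share three stages: **1)** the least-squares problem for the readout is solved in terms of the inverse state covariance, **2)** this covariance is calculated for the ring, and **3)** a separate result removes the dependence on the input weights. The last stage is Lemma 1 in [2] and the neutrality theorem in [6].

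In this paper we prove the theorem of [2], under its original hypotheses, with none of these stages. We observe that: **1)** choosing a readout amounts to choosing an arbitrary $N$-periodic sequence, **2)** the best sequence for a given delay is the indicator of its residue class modulo $N$, and **3)** each residue class then contributes exactly one unit of memory.

Section II fixes the model. Section III defines memory capacity and states the theorem, followed by an extension. We compare our arguments with earlier work in Section IV and sum up in Section V. Appendix A contains the entire proof of the theorem, and Appendix B treats the extension.

## II. Linear Echo State Networks

### A. State and Readout

A linear ESN with one input $s(t)$ and state $x(t)\in\mathbb{R}^N$ is given by

$$x(t)=Wx(t-1)+Vs(t),\qquad y(t)=U^Tx(t). \tag{1}$$

Here $W$ is a real $N\times N$ matrix of spectral radius less than 1, and $V,U\in\mathbb{R}^N$ are the input and readout weights. As in [2], the input is i.i.d. with zero mean and finite positive variance. Correlations are unaffected by scaling, so we take the variance to be 1. The state generated by the whole input history is

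$$x(t)=\sum_{l=0}^{\infty}W^lV\,s(t-l). \tag{2}$$

The series converges in mean square, because $W^l$ decays exponentially.

### B. Cycle Topology

Let $\mathrm{rot}_1(V)=(V_N,V_1,\dots,V_{N-1})^T$, and let $\mathrm{rot}_l$ be the $l$-th iterate of this map, so that $\mathrm{rot}_0$ and $\mathrm{rot}_N$ are the identity. In the *Simple Cycle Reservoir* with weight $r$, the matrix $W$ acts as $r\cdot\mathrm{rot}_1$. Hence

$$W^lV=r^l\,\mathrm{rot}_l(V),\qquad l\ge 0. \tag{3}$$

Following [2], we collect the rotations as columns of the matrix $\Omega=(\mathrm{rot}_1(V),\dots,\mathrm{rot}_N(V))$.

## III. Short Term Memory Capacity

### A. The Simple Cycle Reservoir

The memory at delay $k\ge0$ is the largest squared correlation that an output can have with $s(t-k)$:

$$MC_k=\max_U\ \frac{Cov^2(s(t-k),y(t))}{Var(s(t))\,Var(y(t))}, \tag{4}$$

where a zero output scores 0. This is also the score of the least-squares readout used in [2]. Indeed, after optimal rescaling, an output with squared correlation $\gamma$ has mean square error $1-\gamma$. A bias in the readout does not change (4). The memory capacity counts the strictly positive delays:

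$$MC=\sum_{k=1}^{\infty}MC_k. \tag{5}$$

*Theorem 1 (Rodan and Tiňo [2]):* If $0<r<1$ and $\Omega$ is invertible, then the linear SCR has

$$MC=N-(1-r^{2N}).$$

Appendix A gives the proof, which accounts for each term of the formula. The term $N$ is the number of residue classes of delays. The term $1-r^{2N}$ is the memory spent on the current input, which (5) leaves out.

### B. General Linear Reservoirs

The next statement is not needed for Theorem 1. It shows what remains of the formula when both the ring and the condition on $\Omega$ are removed.

*Theorem 2:* In the network (1), let $V\ne0$. Let $\mathcal K$ be the span of $V,WV,W^2V,\dots$, let $d=\dim\mathcal K$, and let $W_{\mathcal K}$ be the restriction of $W$ to $\mathcal K$. Then

$$MC=d-1+(\det W_{\mathcal K})^2.$$

We prove this in Appendix B, without using Theorem 1. It has two consequences for the SCR.

1. *Arbitrary input weights.* By (3), $d$ is the rank of $\Omega$. The map $W/r$ is an isometry of $\mathcal K$, so $|\det W_{\mathcal K}|=r^d$ and $MC=d-(1-r^{2d})$. For $d=N$ this is a second proof of Theorem 1. For $d<N$ it gives $MC<N-1$, so the hypothesis on $\Omega$ is also necessary.

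2. *Optimality of the ring.* Take any $W$ of spectral radius $r\in(0,1)$. If $d=N$, then $|\det W|\le r^N$ gives $MC\le N-1+r^{2N}$. If $d<N$, then $MC<d\le N-1$. Thus the SCR of Theorem 1 has the largest capacity among linear reservoirs of its size and spectral radius.

## IV. Discussion

Rodan and Tiňo [2] calculate the state covariance $R$ entry by entry and factor it using a matrix of rotations and a diagonal matrix. They then find the optimal readout, the variance of its output, and the covariance of that output with the target. This reduces $MC$ to a sum of quadratic forms in $R^{-1}$, which their Lemma 1 evaluates.

Later work shortens parts of this calculation. When delay 0 is included, the total memory of a controllable linear reservoir is $N$. This goes back to Jaeger [1], and Gonon, Grigoryeva and Ortega [3] extended it to a formula in terms of the rank of the controllability matrix. These results give $MC=N-MC_0$. They leave $MC_0$, and so the whole dependence on $r$, to be determined.

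The simplest complete route we know in the literature combines results of Ballarin, Grigoryeva and Ortega [6]. It starts from the least-squares formula

$$MC_k=(W^kV)^TR^{-1}W^kV.$$

For a ring with $V=(1,0,\dots,0)^T$, the matrix $R$ is diagonal and the values $MC_k$ can be calculated. Their neutrality theorem [6, Prop. 3.1] then transfers these values to other input weights. It states that, for a stable $W$ with distinct eigenvalues, $MC_k$ is the same for all $V$ satisfying the controllability condition.

Appendix A needs neither the least-squares formula, nor $R$, nor a transfer theorem, nor the general result on total memory. The input weights disappear when the readout is described by a periodic sequence. What remains is one scalar inequality and one geometric series.

The description of the output on which this rests has close antecedents. Tiňo [5] found damped periodic patterns in the temporal kernel of the ring. Verzelli, Alippi, Livi and Tiňo [4, Sec. 4] wrote the output of the ring through $N$ sums of inputs, one for each residue class, and remarked that an input can be read only through its own sum. They did not derive the capacity formula from this. The values $MC_k$ that we obtain are likewise known from [2], [6]. Our contribution is to maximize (4) directly over periodic sequences, which makes the covariance calculation unnecessary.

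The tools of Appendix B are also established. Orthonormalizing the state is the standard way to bound memory capacity [1], [7], [8]. In systems theory the resulting coordinates are called *input normal*, and Mullhaupt and Riedel [9, Thms. 3.2 and 3.3] describe the singular values of $W$ in these coordinates. We reprove the fact we need and add that $MC$ is the sum of the squares of those singular values. We have not found Theorem 2 stated in earlier work.

## V. Conclusion

We have considered two questions about the memory capacity of the linear SCR:

1. Can it be determined without the covariance matrix of the state?
2. Which property of the ring is responsible for the term $r^{2N}$?

Our answers are:

1. It follows directly from the definition, because the readouts correspond to periodic sequences and the indicator of a residue class is optimal.
2. Given controllability, only the modulus $r^N$ of its determinant matters.

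## Appendix A: Proof of Theorem 1

By (2) and (3), the output is

$$y(t)=\sum_{l\ge0}r^l\,c_l\,s(t-l),\qquad c_l=U^T\mathrm{rot}_l(V).$$

The sequence $c$ is $N$-periodic, and $(c_1,\dots,c_N)=U^T\Omega$. Since $\Omega$ is invertible, every $N$-periodic sequence arises from some readout.

Fix $k\ge0$, and write $l\equiv k$ for the indices $l\ge0$ congruent to $k$ modulo $N$. The inputs are uncorrelated with unit variance, so for $c\neq0$ the ratio in (4) is

$$\frac{r^{2k}c_k^2}{\sum_{l\ge0}r^{2l}c_l^2}\ \le\ \frac{r^{2k}}{\sum_{l\equiv k}r^{2l}}. \tag{6}$$

The inequality is trivial if $c_k=0$. Otherwise, keep in the denominator only the terms with $l\equiv k$, for which $c_l=c_k$, and cancel $c_k^2$. Equality holds when $c$ is the indicator of the residue class of $k$. Hence $MC_k$ is the right-hand side of (6).

These values add up to 1 as $k$ runs through any one of the $N$ residue classes. Removing the delay $k=0$ leaves

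$$MC=N-MC_0=N-\frac{1}{1+r^{2N}+r^{4N}+\cdots}=N-(1-r^{2N}).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

The space $\mathcal K$ is invariant under $W$ and, by (2), contains the state. Writing the network in any basis of $\mathcal K$ changes neither the set of possible outputs nor $\det W_{\mathcal K}$. We may therefore assume that $\mathcal K=\mathbb{R}^d$ and $W=W_{\mathcal K}$.

The vectors $W^lV$ span $\mathbb{R}^d$, so for every $U\ne0$,

$$Var(U^Tx(t))=\sum_{l\ge0}(U^TW^lV)^2>0.$$

The coordinates of $x(t)$ are thus linearly independent random variables. By the Gram–Schmidt process, we may choose the basis so that they are orthonormal. With $W$ and $V$ expressed in this basis,

$$E[x(t)x(t)^T]=\sum_{l\ge0}(W^lV)(W^lV)^T=I. \tag{7}$$

The ratio in (4) is now $(U^TW^kV)^2/\|U\|^2$, so $MC_k=\|W^kV\|^2$ by the Cauchy–Schwarz inequality. Multiplying (7) by $W$ on the left and by $W^T$ on the right gives

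$$WW^T=\sum_{k\ge1}(W^kV)(W^kV)^T=I-VV^T. \tag{8}$$

Taking traces in the first equality yields $MC=\mathrm{tr}(WW^T)$. By the second equality, $WW^T$ fixes every vector orthogonal to $V$, so $d-1$ of its eigenvalues equal 1. The remaining eigenvalue is then $\det(WW^T)=(\det W)^2$. Adding the eigenvalues,

$$MC=d-1+(\det W)^2.\qquad\blacksquare$$
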